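# Egalitarian Hedonic Games on Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max Egalitarian asks for a partition of the agents of an additively separable hedonic game that maximizes the smallest utility. With weights in binary, it is known to be polynomial-time solvable on trees and NP-hard on graphs of treewidth 2. We classify its complexity on every fixed minor-closed class of simple graphs. It is polynomial-time solvable if the class excludes some $K_{2,t}$, and strongly NP-hard if the class contains all planar graphs. In all other cases it is NP-hard but solvable in pseudo-polynomial time. For symmetric games the same trichotomy holds, with six explicit graph families in place of $K_{2,t}$. The algorithms rest on two results. First, the problem is fixed-parameter tractable by treewidth plus the maximum number of edge-disjoint paths between two vertices. Second, for fixed $t$, this number is $O(\log n)$ in simple $K_{2,t}$-minor-free graphs.

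## 1 Introduction

This paper determines, assuming P $\ne$ NP, the minor-closed graph classes on which a maximum egalitarian partition of an additively separable hedonic game can be found in polynomial time.

In an *additively separable hedonic game* (ASHG), agents are the vertices of a graph, and each agent assigns a positive, negative or zero value to each neighbor. The agents are partitioned into coalitions. The utility of an agent is the total value of the neighbors in its coalition. A *maximum egalitarian* partition maximizes the minimum utility, and Max Egalitarian is the problem of finding one. It is strongly NP-hard in general [3].

Two positive results are known for sparse graphs with arbitrary weights. Peters [15] shows fixed-parameter tractability by treewidth plus maximum degree. Hanaka, Kiya, Maei and Ono [9] give a polynomial-time algorithm on trees, where the degree is unbounded. They also prove weak NP-hardness for symmetric games of treewidth 2, and for symmetric games of vertex cover number 4.

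Thus vertices of large degree are harmless in a tree but cause hardness in a graph that is only slightly denser. This suggests the following question: which feature of a sparse graph makes large weights hard to handle, and where exactly does tractability end?

Our answer is that, on graphs of bounded treewidth, hardness requires two agents joined by many *edge*-disjoint paths. Bounding the number of vertex-disjoint paths does not suffice. This leads to a complete classification of minor-closed classes.

### 1.1 Our contribution

Let $\lambda$ be the maximum number of edge-disjoint paths between two vertices. Table 1 summarizes the results.

**Table 1.** Complexity of Max Egalitarian. New results are in bold, and "symm" means symmetric games.

| Graphs or parameter | Complexity | Reference |
|---|---|---|
| trees | P | [9] |
| treewidth + maximum degree | FPT | [15] |
| treewidth + $\lambda$ | **FPT** | Th. 3 |
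| bounded treewidth | pseudo-polynomial | [9] |
| $K_{2,t}$-minor-free, $t$ fixed | **P** | Th. 5 |
| minors of the graphs $K_{2,t}$, $t\ge1$ | **weakly NP-hard** | Th. 1 |
| treewidth 2 | weakly NP-hard (symm) | [9] |
| treewidth 2, at most three internally disjoint paths between any two vertices | **weakly NP-hard** | Th. 9 |
| vertex cover number 4 | weakly NP-hard (symm) | [9] |
| vertex cover number 3 | **weakly NP-hard (symm)** | Cor. 1 |
| vertex cover number 2 | **P (symm)** | Cor. 1 |
| planar | **strongly NP-hard (symm)** | Th. 2 |

We first treat general games. We give an algorithm parameterized by treewidth and $\lambda$. Since $\lambda$ is at most the maximum degree and at most 1 on trees, it extends both positive results above. Although $\lambda$ is unbounded already on outerplanar graphs, we prove that it is $O(\log n)$ on $K_{2,t}$-minor-free graphs for fixed $t$, which is enough for polynomial time. Matching reductions give the trichotomy (Theorem 5).

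We next treat symmetric games. Here the graphs $K_{2,t}$ themselves are easy. Theorem 8 identifies six families such that a minor-closed class is NP-hard if it contains one of them entirely, and polynomial-time solvable otherwise.

Finally, we prove two limits for general games. Edge-disjoint paths cannot be replaced by vertex-disjoint paths unless P = NP (Theorem 9). Under the Exponential Time Hypothesis (ETH), the exponent of the running time on $K_{2,t}$-minor-free graphs must grow at least linearly with $t$ (Theorem 10).

### 1.2 Related work

Aziz, Brandt and Seedig [3] study the complexity of optimal partitions in ASHGs. The closest work is [9], and our reductions with two hubs are variants of its reductions from Partition. Hanaka and Lampis [10] revisit Nash stability by treewidth and degree and correct the running times claimed for it in [15]. Like them, we encode coalitions by colors. Hanaka, Ikeyama and Ono [8] give pseudo-polynomial algorithms and weak NP-hardness for egalitarian welfare in fractional hedonic games.

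Keeping only undominated partial solutions goes back to Nemhauser and Ullmann [14]. What we add is a bound on their number in terms of edge cuts. Counting flow paths across distance levels is in the spirit of Even and Tarjan [6]. Kurkofka [13] studies the minors forced by infinite edge-connectivity, and our outerplanar examples resemble the Farey graph that appears there. Weighted orientation problems [1, 2] are closely related. We discuss a conflict with a statement of [2] at the end of Section 3.

## 2 Preliminaries

All graphs are finite and simple, and $n$ denotes the number of vertices. We write $N(x)$ for the neighborhood of $x$ and $G[S]$ for the subgraph induced by $S$.

### 2.1 Hedonic game

An ASHG on $G=(V,E)$ has integer valuations $w_{xy}$ and $w_{yx}$, given in binary, for each edge $xy$. Valuations between nonadjacent agents are 0. The game is *symmetric* if $w_{xy}=w_{yx}$ for all edges. In a partition of $V$, the coalition containing $x$ is denoted by $C_x$, and the *utility* of $x$ is $\sum_{y\in N(x)\cap C_x}w_{xy}$.

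**Definition 1.** A partition is *$\tau$-good* if every agent has utility at least $\tau$. Max Egalitarian asks for a $\tau$-good partition with $\tau$ as large as possible.

Let $W=\max_x\sum_y|w_{xy}|$. The partition into singletons is 0-good, so the optimum lies between 0 and $W$. By binary search, it suffices to find a $\tau$-good partition for a given integer $\tau\ge1$, or to report that none exists.

### 2.2 Graph classes

A class is *minor-closed* if it contains every minor of its members. Outerplanar graphs have no $K_{2,3}$ minor. The following graphs have two distinguished vertices $p,q$, called *hubs*.

- $K_{2,t}$ consists of the hubs and $t$ common neighbors.
- $\Theta_t$ consists of $t$ internally disjoint $p$–$q$ paths with three edges each.
- $B_t$ is $K_{2,t}$ with a pendant vertex attached to each of the $t$ common neighbors.
- An *anchor* at a vertex $h$ is a path on three new vertices, exactly two of which are adjacent to $h$. It is *square* if these two are the ends of the path, and *triangular* otherwise. For $j\in\{0,1,2\}$, the graph $A^j_t$ is $K_{2,t}$ with one anchor at each hub, exactly $j$ of the two being square.

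We put
$$\mathcal O_t=\{K_{3,t},\ \Theta_t,\ B_t,\ A_t^0,\ A_t^1,\ A_t^2\}.$$
As $t$ varies, these graphs form six *families*, each increasing under the subgraph relation.

### 2.3 Graph parameters

We denote by $\lambda(G)$ the maximum, over distinct vertices $u,v$, of the number of pairwise edge-disjoint $u$–$v$ paths. By Menger's theorem, any two vertices in a subgraph of $G$ can be separated by deleting at most $\lambda(G)$ edges.

We use nice tree decompositions with leaf, introduce vertex, introduce edge, forget and join nodes [5]. The root and the leaves have empty bags, and each edge is introduced exactly once. For a node $i$ with bag $X_i$, let $G_i=(V_i,E_i)$ consist of the vertices and edges introduced in its subtree. Every edge incident with $V_i\setminus X_i$ belongs to $E_i$.

**Proposition 1** ([16, 4]). *For every fixed planar graph $H$, graphs with no $H$ minor have bounded treewidth, and a tree decomposition of minimum width can be found for them in linear time.*

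**Proposition 2** ([9, Theorem 10]). *On graphs of bounded treewidth, Max Egalitarian can be solved in time polynomial in $n$ and $W$.*

### 2.4 Problem list

Our reductions start from the following problems.

- **Partition:** Given positive integers $a_1,\dots,a_m$ with sum $2T$, decide whether some $I\subseteq\{1,\dots,m\}$ satisfies $\sum_{i\in I}a_i=T$. This is NP-complete [7], and we may assume $2\le a_i<T$ for all $i$. By the sparsification lemma [12] and the standard reduction from 3-SAT, ETH implies that for some $\varepsilon>0$, instances with $O(m)$-bit numbers cannot be solved in time $O(2^{\varepsilon m})$.
- **MaxMinO:** Given a graph with positive edge weights, orient its edges so as to maximize the minimum weighted outdegree. This is NP-hard on planar graphs of maximum degree 3 with weights in $\{1,2\}$ [1].

## 3 Max Egalitarian

We begin with the two hardness results needed for the classification.

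**Theorem 1.** *On the class of all minors of the graphs $K_{2,t}$, $t\ge1$, it is NP-hard to decide whether a 1-good partition exists.*

*Proof.* We reduce from Partition. Create agents $p,q,p',q',x_1,\dots,x_m$. Each $x_i$ values both $p$ and $q$ at 1, and both value $x_i$ at $a_i$. For $h\in\{p,q\}$, set $w_{h'h}=1$ and $w_{hh'}=1-T$. Finally, set $w_{pq}=w_{qp}=-2T-1$. The graph is a minor of $K_{2,m+3}$.

Given a solution $I$, put $p'$ and the $x_i$ with $i\in I$ with $p$, and put all other agents with $q$. Every utility is 1.

Conversely, in a 1-good partition, $p$ and $q$ are separated and each $h'$ is with $h$. Each of $p,q$ therefore receives at least $T$ from the agents $x_i$. Since the total is $2T$, each receives exactly $T$. ∎

**Theorem 2.** *Symmetric Max Egalitarian is strongly NP-hard on planar graphs of maximum degree 6.*

*Proof.* Take a planar instance of MaxMinO with maximum degree 3 and weights $c_e\in\{1,2\}$. For each edge $e=uv$, give $uv$ weight $-7$. Add an agent $x_e$ joined to $u$ and $v$ by edges of weight $c_e$, and a pendant agent $y_e$ joined to $x_e$ by an edge of weight 6. The resulting graph is planar and has maximum degree at most 6.

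Given an orientation, form one coalition for each original vertex $v$, containing $v$ and the agents $x_e,y_e$ for all edges $e$ leaving $v$. The utility of $v$ is its weighted outdegree, which is at most 6. All new agents have utility at least 6.

Conversely, a $\tau$-good partition with $\tau\ge1$ separates adjacent original vertices. Hence $x_e$ is with at most one end of $e$. Orient $e$ away from that end, or arbitrarily if there is none. Every weighted outdegree is at least $\tau$. Thus the two optima are equal. ∎

We now give the algorithm. It stores vectors of partial utilities, as in [9], but discards dominated vectors.

**Theorem 3.** *Given a tree decomposition of width $k$, Max Egalitarian can be solved in time $(k+1)^{O(k\lambda)}(n+\log W)^{O(1)}$, where $\lambda=\lambda(G)$.*

*Proof.* We may assume that $G$ has an edge, so $k,\lambda\ge1$. Fix $\tau\ge1$.

We first observe that $k+1$ coalitions suffice. Splitting every coalition into its connected components preserves all utilities. Contracting these components gives a graph of treewidth at most $k$, which has a proper $(k+1)$-coloring. Merging components of the same color again preserves all utilities. We therefore represent partitions by maps to $\{1,\dots,k+1\}$, which we call *colorings*.

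For a node $i$ of a nice tree decomposition and a coloring $c$ of $V_i$, let
$$g_c(x)=\sum_{y:\ xy\in E_i,\ c(y)=c(x)}w_{xy}.$$
Call $c$ *admissible* if $g_c(x)\ge\tau$ for all $x\in V_i\setminus X_i$. Its *vector* is $(g_c(x))_{x\in X_i}$. For a coloring $\varphi$ of $X_i$, let $F_i[\varphi]$ be the set of coordinatewise maximal vectors of admissible colorings that extend $\varphi$.

**Size of the tables.** We claim that
$$|F_i[\varphi]|\le(k+1)^{2k\lambda}.\tag{1}$$

While two vertices of $X_i$ lie in the same component of $G_i$, delete at most $\lambda$ edges to separate them. Each step increases the number of components meeting $X_i$, so there are at most $k$ steps. We obtain a set $S$ of at most $k\lambda$ edges such that every component of $G_i-S$ contains at most one vertex of $X_i$. Let $Z$ be the set of ends of these edges, so $|Z|\le2k\lambda$.

Let $c,c'$ be admissible extensions of $\varphi$ that agree on $Z$. Define $c''$ on each component $K$ of $G_i-S$ as follows. Use $c'$ if $K$ contains a vertex $x\in X_i$ with $g_{c'}(x)>g_c(x)$, and use $c$ otherwise.

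All $G_i$-neighbors of a vertex in $K$ lie in $K\cup Z$. On this set, $c''$ agrees with the coloring chosen for $K$, so each vertex of $K$ has the same utility as in that coloring. Hence $c''$ is an admissible extension of $\varphi$, and its vector is the coordinatewise maximum of those of $c$ and $c'$. If both of those vectors are maximal, they must be equal. Each coloring of $Z$ therefore accounts for at most one element of $F_i[\varphi]$, which proves (1).

We compute the tables from the leaves upward. Let $j$, or $j_1$ and $j_2$, denote the children of $i$. Write $\operatorname{Max}$ for the set of maximal elements.

**Leaf node.** The table contains only the empty vector.

**Introduce vertex $x$ node.** Append a coordinate 0 for $x$ to each vector in $F_j[\varphi|_{X_j}]$.

**Introduce edge $xy$ node.** If $\varphi(x)\ne\varphi(y)$, copy $F_j[\varphi]$. Otherwise, in each of its vectors, add $w_{xy}$ to coordinate $x$ and $w_{yx}$ to coordinate $y$.

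**Forget $x$ node.** The utility of $x$ is final, so
$$F_i[\varphi]=\operatorname{Max}\{\mathbf a|_{X_i}:\ \psi|_{X_i}=\varphi,\ \mathbf a\in F_j[\psi],\ \mathbf a(x)\ge\tau\}.$$

**Join node.** The graphs $G_{j_1}$ and $G_{j_2}$ have no common edge, and their common vertex set is $X_i$. Thus
$$F_i[\varphi]=\operatorname{Max}\{\mathbf a+\mathbf b:\ \mathbf a\in F_{j_1}[\varphi],\ \mathbf b\in F_{j_2}[\varphi]\}.$$

Each operation preserves domination, and a vector dominating one that passes the test $\mathbf a(x)\ge\tau$ also passes it. Discarding dominated vectors therefore loses no maximal vector. A $\tau$-good partition exists exactly when the root table is nonempty, and one can be recovered by backtracking. There are at most $(k+1)^{k+1}$ colorings of a bag, so (1) gives the running time. ∎

For fixed treewidth, this running time is polynomial as long as $\lambda=O(\log n)$. The next theorem provides such a bound.

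**Theorem 4.** *Let $s,t\ge2$. If a simple graph $G$ has no $\Theta_t$ minor and no $K_{2,s}$ subgraph, then*
$$\lambda(G)\le s+9st^2\,(1+\log_{9/8}n).$$

*Proof.* Any two vertices are joined by at most $s$ paths of length at most 2, since they have at most one edge between them and at most $s-1$ common neighbors.

Take $\lambda=\lambda(G)$ edge-disjoint $u$–$v$ paths and orient them from $u$ to $v$. Their union $D_1$ is a flow of value $\lambda$ with one unit on each arc. For $j=1,\dots,\lambda$, let $P_j$ be a shortest directed $u$–$v$ path in $D_j$, and delete its arcs to obtain $D_{j+1}$. Such a path exists because $D_j$ is a flow of value $\lambda-j+1$. The paths $P_j$ are edge-disjoint, and their lengths satisfy $\ell_1\le\dots\le\ell_\lambda<n$.

Fix $j$ with $d=\ell_j\ge3$. Call a path among $P_j,\dots,P_\lambda$ *short* if its length is at most $d+(d-2)/8$. We show that there are fewer than $9st^2$ short paths.

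The *level* of a vertex is its distance from $u$ in $D_j$. Along a short path, the level starts at 0, ends at $d$, and increases by at most 1 in each step. This has two consequences.

1. The path meets all levels $0,\dots,d$. Hence it meets at most $(d-2)/8$ of them more than once.
2. If it meets a level $h\le d$ exactly once, then all earlier vertices have smaller level and all later vertices have larger level.

A *window* consists of four levels $i,i+1,i+2,i+3$, where $0\le i\le d-3$. A path is *clean* in a window if it meets each of these levels exactly once. By property 2, it then meets them at four consecutive vertices. There are $d-2$ windows, and each level belongs to at most four. By property 1, every short path is clean in at least half of the windows. Hence in some window, say the one starting at $i$, at least half of the short paths are clean. Let $\mathcal Q$ be the set of these clean paths.

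For $h\in\{i,i+1,i+2\}$, let $M_h$ be the set of edges that the paths of $\mathcal Q$ use between levels $h$ and $h+1$. We claim that $M_h$ has no matching of size $t$. If $h=0$, all its edges contain $u$. If $h+1=d$, all contain $v$.

In the remaining case, suppose that $x_1y_1,\dots,x_ty_t$ is a matching, with each $x_r$ at level $h$. The parts of the corresponding paths strictly before the vertices $x_r$ form a connected set that contains $u$ and lies below level $h$. The parts strictly after the vertices $y_r$ form a connected set that contains $v$ and lies above level $h+1$. Contracting these two sets gives a $\Theta_t$ minor, a contradiction.

By König's theorem, a set $Z$ of at most $3(t-1)$ vertices covers $M_i\cup M_{i+1}\cup M_{i+2}$. Let a path of $\mathcal Q$ cross the window along $z_0z_1z_2z_3$. Then $Z$ contains $\{z_1,z_2\}$, $\{z_0,z_2\}$ or $\{z_1,z_3\}$. Thus the path has a subpath of length 1 or 2 with both ends in $Z$. These subpaths are distinct for distinct members of $\mathcal Q$, so
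$$|\mathcal Q|\le s\binom{3(t-1)}{2}<\frac92st^2 .$$
Hence there are fewer than $R=9st^2$ short paths.

It follows that $\ell_{j+R}-2>\frac98(\ell_j-2)$ whenever $\ell_j\ge3$ and $j+R\le\lambda$. We may assume $\lambda>s$, in which case $\ell_{s+1}\ge3$. Therefore every integer $r\ge0$ with $s+1+rR\le\lambda$ satisfies $(9/8)^r<n$. This gives the bound. ∎

**Theorem 5.** *Let $\mathcal C$ be a fixed minor-closed class. Max Egalitarian on $\mathcal C$ is*

1. *solvable in polynomial time if $K_{2,t}\notin\mathcal C$ for some $t$;*
2. *NP-hard but solvable in pseudo-polynomial time if $\mathcal C$ contains every $K_{2,t}$ but not every planar graph;*
3. *strongly NP-hard if $\mathcal C$ contains every planar graph.*

*Proof.* In case 1 we may assume $t\ge2$. The treewidth is bounded by Proposition 1. Since $K_{2,t}$ is a minor of $\Theta_t$, Theorem 4 with $s=t$ gives $\lambda=O(\log n)$. Theorem 3 then gives polynomial time. Case 2 follows from Theorem 1 and Propositions 1 and 2. Case 3 follows from Theorem 2. ∎

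In cases 2 and 3, Theorem 1 shows that even deciding whether the optimum is positive is NP-hard. Hence no multiplicative approximation is possible in polynomial time unless P = NP.

**Remark.** Consider the problem of orienting a graph with positive integer edge weights $c_e$ so that all weighted outdegrees are at most $b$. Subdivide each edge $e$ by an agent that values both ends at 1 and is valued by them at $-c_e$. Attach to each original vertex $v$ a pendant agent $v'$ with $w_{v'v}=1$ and $w_{vv'}=b+1$. The required orientation exists exactly when this game has a 1-good partition: each edge is directed away from an end whose coalition contains its agent.

These operations do not increase treewidth or $\lambda$ beyond the larger of 2 and the original value. So Theorems 3 and 4 solve this orientation problem in polynomial time on simple outerplanar graphs. Asahiro, Miyano and Ono [2] state that it is weakly NP-hard on outerplanar graphs. We have not examined their reduction. Hardness is immediate if parallel edges are allowed, but by the argument above it cannot hold for simple outerplanar graphs unless P = NP.

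## 4 Symmetric Max Egalitarian

In Theorem 1, a pendant agent forces its company on a hub that dislikes it. A symmetric game needs more structure to obtain this effect.

**Theorem 6.** *For each of the six families, symmetric Max Egalitarian is NP-hard on the class of all minors of its members.*

*Proof.* All reductions are from Partition. Except for $K_{3,t}$, we join the hubs $p,q$ by an edge of weight $-2T-1$. In each of these constructions, this separates the hubs in every partition with positive utilities. The edge is obtained by contracting one additional $p$–$q$ path, so the graph is a minor of the family member with $t=m+1$.

**The family $B_t$.** Let $\tau=T$. Join $x_i$ to both hubs with weight $a_i$, and to a pendant agent $y_i$ with weight $T$. In a $\tau$-good partition, each hub receives at least $T$ from its own set of agents $x_i$, which gives a solution. Conversely, given a solution $I$, put $x_i,y_i$ with $p$ if $i\in I$ and with $q$ otherwise. This partition is $\tau$-good.

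**The family $\Theta_t$.** Let $\tau=T$. Give the edges of the path $p\,x_i\,y_i\,q$ the weights $a_i,T,a_i$. Since $a_i<T$, agent $x_i$ must be with $y_i$. The preceding argument now applies.

**The families $A_t^j$.** Let $\tau=2$, and join $x_i$ to both hubs with weight $a_i\ge2$. Name the vertices of the anchor at a hub $h$ so that $h$ is adjacent to $z$ and $y$, and the path is $z\,r\,y$ in the square case and $z\,y\,r$ in the triangular case. Give both edges at $z$ weight 1, and set $w_{yr}=T+1$ and $w_{hy}=1-T$.

In a 2-good partition, $z$ must be with both its neighbors, and $y$ must be with $r$. Hence the whole anchor lies in $C_h$. When it does, its three agents have utility at least 2, and it contributes $2-T$ to the utility of $h$. Thus a 2-good partition exists exactly when the agents $x_i$ can be divided so that each hub receives at least $T$.

**The family $K_{3,t}$.** Let $\tau=2$ and $L=2m+2$. One side of the graph is $\{p,q,r\}$ and the other is $\{x_1,\dots,x_m,y,z,r'\}$. The weights are as follows, where 0 means no edge.

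| | $x_i$ | $y$ | $z$ | $r'$ |
|---|---|---|---|---|
| $p$ | $La_i+2$ | $-LT$ | $1$ | $0$ |
| $q$ | $-La_i$ | $LT+2$ | $1$ | $0$ |
| $r$ | $2$ | $0$ | $0$ | $2$ |

In a 2-good partition, $z$ must be with both $p$ and $q$, and $y$ must be with $q$. Let $I$ index the agents $x_i$ in this coalition, and put $\sigma=\sum_{i\in I}a_i$. The utilities of $p$ and $q$ are
$$1+2|I|+L(\sigma-T)\qquad\text{and}\qquad 3+L(T-\sigma).$$
The first is less than 2 if $\sigma<T$, and the second is less than 2 if $\sigma>T$. Hence $\sigma=T$.

Conversely, given a solution $I$, the set $\{p,q,y,z\}\cup\{x_i:i\in I\}$ and its complement form a 2-good partition. ∎

We now show that there are no other obstructions. Let $G$ have no minor in $\mathcal O_t$. By increasing $t$, we may assume $t\ge10$. Fix a symmetric game on $G$ and a threshold $\tau\ge1$.

For two vertices $p,q$, consider the set of all vertices with neighborhood exactly $\{p,q\}$. If it has at least $t$ elements, we call it a *bundle* with *hubs* $p,q$. Bundles are pairwise disjoint, and no hub belongs to a bundle. The *type* of a bundle vertex $x$ records which of the inequalities
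$$w_{xp}\ge\tau,\qquad w_{xq}\ge\tau,\qquad w_{xp}+w_{xq}\ge\tau$$
hold. We call $x$ *flexible* if all three hold, which happens as soon as the first two do.

We divide each bundle into at most ten *groups*. If it has flexible vertices, choose among them a vertex $x_p$ minimizing $w_{xq}$ and a vertex $x_q$ minimizing $w_{xp}$. These may coincide, and each forms a group by itself. The remaining vertices are grouped by type.

**Lemma 1.** *If a $\tau$-good partition exists, then there is one in which every group lies in a single coalition.*

*Proof.* Take a $\tau$-good partition with as many coalitions as possible. Call an agent $h$ *burdened* if some component $K$ of $G[C_h\setminus\{h\}]$ satisfies
$$w(h,K):=\sum_{y\in K}w_{hy}<0 .$$

We claim that such a component has at least three vertices and contains at least two neighbors of $h$. Choose $y\in K$ with $w_{hy}<0$, and consider making $K$ a separate coalition. This increases the utility of $h$ and affects no agent outside $K\cup\{h\}$. If $y$ is the only neighbor of $h$ in $K$, then by symmetry no agent of $K$ loses. If $K=\{y,z\}$, then $w_{yz}\ge\tau-w_{yh}>\tau$, so both agents still have utility at least $\tau$. In either case we obtain a $\tau$-good partition with more coalitions. This proves the claim.

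Choose three vertices of $K$, including two neighbors of $h$, and divide $K$ into three connected sets containing one chosen vertex each. Contracting these sets gives a connected graph on three vertices. After deleting surplus edges, we obtain an anchor at $h$.

Now consider a bundle with hubs $p,q$. Each of its vertices is with at least one hub, since $\tau\ge1$. If $C_p=C_q$, the whole bundle lies in this coalition.

Suppose $C_p\ne C_q$. A nonflexible vertex is with the only hub that it values at least $\tau$, so each nonflexible group lies in one coalition. Moreover, a bundle vertex in $C_p$ is a singleton component of $G[C_p\setminus\{p\}]$, and likewise for $q$. If both hubs were burdened, the two corresponding components would therefore be disjoint from the bundle and from each other. They would give an $A_t^j$ minor for some $j$. Hence we may name the hubs so that $p$ is not burdened.

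If $C_p$ contains no flexible vertex of the bundle, we leave the bundle unchanged. Otherwise we *reassign* its flexible vertices: $x_p$ goes to $C_p$ and all others go to $C_q$. We then call $p$ the *donor* of the bundle. We do this simultaneously for all bundles with separated hubs. Afterwards, every group lies in one coalition.

It remains to check the utilities. Reassigned vertices have utility at least $\tau$, and the only other agents affected are hubs. In a changed bundle, $q$ previously missed at least one flexible vertex, and now misses only one of least value. All these values are positive, so $q$ receives at least as much from the bundle as before. Thus a hub that is never a donor does not lose.

A donor $p$ was not burdened, and its reassigned neighbors that lay in $C_p$ were singleton components. Its other neighbors therefore contribute a sum of terms $w(p,K)\ge0$. Each reassigned neighbor now in $C_p$ contributes at least $\tau$, and there is at least one. Hence the new partition is $\tau$-good. ∎

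**Theorem 7.** *For every fixed $t$, symmetric Max Egalitarian can be solved in polynomial time on graphs with no minor in $\mathcal O_t$.*

*Proof.* Assume $t\ge10$, fix $\tau\ge1$, and form the groups. From each group $Y$, keep one representative and delete the other vertices. The representative keeps its own valuations, and each of its hubs $h$ now values it at $\sum_{y\in Y}w_{hy}$. This defines a possibly asymmetric game on a subgraph $G'$ of $G$.

When a group lies in one coalition, either all or none of its members have utility at least $\tau$, because they have the same type. Hence the $\tau$-good partitions of $G'$ correspond to the $\tau$-good partitions of $G$ that keep every group together. By Lemma 1, it suffices to solve the game on $G'$.

We show that $G'$ has no $K_{2,2t^2}$ subgraph. Fix two vertices $p,q$ of $G'$. At most $t$ of their common neighbors in $G'$ have degree 2 in $G$. Let $U$ be the set of their common neighbors in $G$ that have degree at least 3 in $G$.

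Take a maximal matching $M$ among the edges of $G-\{p,q\}$ incident with $U$. Since $G$ has no $B_t$ subgraph, $|M|\le t-1$. By maximality, each vertex of $U$ lies in $V(M)$ or has a neighbor there. Each vertex of $V(M)$ has at most $t-1$ neighbors in $U$, since $G$ has no $K_{3,t}$ subgraph. Thus $|U|\le2t(t-1)$, and $p,q$ have at most $t+2t(t-1)<2t^2$ common neighbors in $G'$.

The graph $G'$ also excludes the planar graph $\Theta_t$ as a minor. It therefore has bounded treewidth, and $\lambda(G')=O(\log n)$ by Theorem 4. Theorem 3 applies. ∎

**Theorem 8.** *Let $\mathcal C$ be a fixed minor-closed class. Symmetric Max Egalitarian on $\mathcal C$ is*

1. *solvable in polynomial time if $\mathcal C$ contains none of the six families entirely;*
2. *NP-hard but solvable in pseudo-polynomial time if $\mathcal C$ contains one of the six families entirely but not every planar graph;*
3. *strongly NP-hard if $\mathcal C$ contains every planar graph.*

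*Proof.* The families are increasing, so in case 1 we have $\mathcal C\cap\mathcal O_t=\emptyset$ for some $t$, and Theorem 7 applies. Case 2 follows from Theorem 6 and Propositions 1 and 2. Case 3 follows from Theorem 2. ∎

Vertex cover number does not increase under taking minors. It is at most 3 for $K_{3,t}$, and every graph in $\mathcal O_3$ has three disjoint edges. This gives the exact threshold for that parameter.

**Corollary 1.** *Symmetric Max Egalitarian is solvable in polynomial time on graphs of vertex cover number at most 2, and is weakly NP-hard on graphs of vertex cover number 3.*

## 5 Max Egalitarian on series-parallel graphs

In this section games may be asymmetric. We first show that numbers can be transmitted along edge-disjoint paths even when the paths share many vertices.

Let $H$ be the union of edge-disjoint $u$–$v$ paths $P_1,\dots,P_m$ of even length. Number the edges of each path $1,2,\dots$ starting from $u$. For $I\subseteq\{1,\dots,m\}$, let $E_I$ consist of the odd edges of $P_i$ for $i\in I$ and the even edges of $P_i$ for $i\notin I$. The paths are *switchable* if, for every $I$, some partition of $V(H)$ has exactly $E_I$ as its set of edges inside coalitions. Any subfamily of a switchable family is switchable. Let $H^+$ be $H$ with a pendant vertex $x'$ attached to each vertex $x$.

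**Lemma 2.** *Given $m$ switchable paths with union $H$ and a Partition instance with $m$ numbers, one can construct in polynomial time a game on $H^+$ that has a 1-good partition if and only if the instance has a solution.*

*Proof.* If $x$ is at position $j$ on $P_i$, where $u$ has position 0, let $x$ value its neighbors on $P_i$ at $(-1)^ja_i$. Put $\theta(u)=\theta(v)=T$. For any other vertex $x$, let $\theta(x)$ be the sum of these numbers $(-1)^ja_i$, with one term for each path through $x$. Set $w_{x'x}=1$ and $w_{xx'}=1-\theta(x)$.

Write $g(x)$ for the utility that $x$ receives from its neighbors in $H$. A partition is 1-good exactly when, for every $x\in V(H)$, the agent $x'$ is with $x$ and $g(x)\ge\theta(x)$.

Given a solution $I$, take a partition realizing $E_I$ and add each $x'$ to $C_x$. Every inner vertex of $P_i$ is incident with exactly one edge of $P_i$ in $E_I$. Hence $g(x)=\theta(x)$ for $x\ne u,v$. Also $g(u)=\sum_{i\in I}a_i=T$ and $g(v)=\sum_{i\notin I}a_i=T$.

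Conversely, consider a 1-good partition. Every edge $xy$ of $H$ satisfies $w_{xy}+w_{yx}=0$, so $\sum_xg(x)=0$. The inner vertices of $P_i$ contribute $-a_i$ in total to $\sum_x\theta(x)$, so this sum is $2T-\sum_ia_i=0$. All inequalities $g(x)\ge\theta(x)$ are therefore tight. In particular $g(u)=T$, and $g(u)$ is a sum of some of the numbers $a_i$. ∎

**Theorem 9.** *Max Egalitarian is weakly NP-hard on graphs of treewidth at most 2 in which any two vertices are joined by at most three internally disjoint paths.*

*Proof.* We use the diamond graphs [11]. Let $D_0$ be an edge $uv$, and obtain $D_{j+1}$ from $D_j$ by replacing every edge with two parallel paths of length 2. The graph $D_d$ has treewidth at most 2 and $4^d$ edges. By induction, it is the union of $2^d$ edge-disjoint $u$–$v$ paths of length $2^d$.

For $d\ge1$, the vertices at odd positions are exactly the degree-2 vertices created in the last round. The set $E_I$ joins each of them to exactly one of its two older neighbors. The resulting components are induced stars or single vertices, so the paths are switchable. Take $d=\lceil\log_2m\rceil$, keep $m$ of the paths, and apply Lemma 2. This is a polynomial reduction.

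It remains to bound the number of internally disjoint paths between two vertices $x,y$ of $D_d$. Each edge $ab$ of $D_j$ develops into a *piece* of $D_d$ that is attached to the rest only at $a,b$. The piece contains at most two internally disjoint $a$–$b$ paths, since it is a single edge or its first two new vertices separate $a$ from $b$. This settles the case $\{x,y\}=\{u,v\}$.

Otherwise, assume that $y$ was created no earlier than $x$, as the middle vertex of a path $a\,y\,b$. Then $x$ is not an inner vertex of the piece of $ay$ or of $yb$, so every $y$–$x$ path meets $\{a,b\}$. If $x\notin\{a,b\}$, there are at most two internally disjoint paths. If, say, $x=a$, then at most one path uses $b$, and at most two others lie in the piece of $ay$. Pendant vertices preserve the bound. ∎

**Theorem 10.** *Assuming ETH, there is $\delta>0$ such that, for all sufficiently large $t$, Max Egalitarian on $K_{2,t}$-minor-free graphs of treewidth at most 2 cannot be solved in time $O(N^{\delta t})$, where $N$ is the input length.*

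*Proof.* Start with an edge $uv$ of generation 0. For $j=1,\dots,d$ and each edge of generation $j-1$, add a new path of four edges of generation $j$ between its ends. The resulting graph $F_d$ is outerplanar and has $O(4^d)$ vertices. Its edges of generation $j$ form a $u$–$v$ path of length $4^j$.

Glue $r$ copies of $F_d$ along the edge $uv$. The result has treewidth 2, and we claim that it has no $K_{2,2r+3}$ minor. Suppose it had one. At least $2r+1$ of the non-hub branch sets avoid $u$ and $v$, so three of them lie in the same copy of $F_d$. The two hub branch sets, restricted to this copy, are still adjacent to these three sets. They are also still connected, because the copy contains $uv$ and is attached to the rest only at $u,v$. Thus $F_d$ has a $K_{2,3}$ minor, a contradiction. Adding pendant vertices preserves the claim.

Delete $uv$, and consider the $rd$ paths of generations $1,\dots,d$. We show that they are switchable. Given $I$, start with the coalitions $\{u\}$ and $\{v\}$. Process the added four-edge paths $z_0z_1z_2z_3z_4$ in order of generation, each directed from $u$ toward $v$.

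- If its $u$–$v$ path is indexed by $I$, add $z_1$ to $C_{z_0}$ and create the coalition $\{z_2,z_3\}$.
- Otherwise, add $z_3$ to $C_{z_4}$ and create the coalition $\{z_1,z_2\}$.

Coalitions are never merged, so this realizes $E_I$.

For $t\ge5$, put $r=\lfloor(t-3)/2\rfloor\ge t/6$ and $d=\lceil m/r\rceil$. Keep $m$ paths and apply Lemma 2 to a Partition instance with $O(m)$-bit numbers. For fixed $t$, we obtain a game on a $K_{2,t}$-minor-free graph whose size and construction time are at most $2^{12m/t}m^{O(1)}$.

Take $\varepsilon$ from Section 2.4, and let $\delta=\varepsilon/13$ and $t\ge\max\{5,1/\delta\}$. An $O(N^{\delta t})$-time algorithm would solve Partition in time $2^{12\delta m}m^{O(1)}=O(2^{\varepsilon m})$, contradicting ETH. ∎

The outerplanar graph $F_d$ has $O(4^d)$ vertices and satisfies $\lambda(F_d)\ge d+1$. Hence, for fixed $s,t\ge3$, the logarithmic dependence on $n$ in Theorem 4 is best possible.
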